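# Tight Bounds for Tree and Cycle Diversity Maximization under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity maximization under a matroid constraint asks for an independent set of $k$ points, out of $n$, that is as spread out as possible. Suppose that spread is measured by the weight of a minimum spanning tree or of a shortest tour. The known way to obtain a $(1-\varepsilon)$-approximation in doubling dimension $D$ is then an exhaustive search of a coreset, at cost $(k/\varepsilon)^{O(Dk)}$. We determine how far this cost can be lowered.

For general matroids we prove, unconditionally, that every randomized $(1-\varepsilon)$-approximation needs $(1/\varepsilon)^{\Omega(dk)}$ independence queries in Euclidean space $\mathbb R^d$. This holds for all $d\ge2$, all $\varepsilon$ below an absolute constant, and all $k$ above an absolute constant. A deterministic algorithm with $n+(1/\varepsilon)^{O(Dk)}$ queries matches the bound up to the constant in the exponent.

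For explicitly given partition and transversal matroids, we show that the exponential term drops to $2^{O(k)}$, with an absolute base, at the price of a factor depending only on $\varepsilon$ and $D$. However, already for partition matroids in the plane, the problem is APX-hard and has no $2^{o(k)}$-time approximation scheme under Gap-ETH.

## 1 Introduction

A summary of a large dataset is most useful when its elements differ from one another and respect quotas on their categories. The problem of *Diversity Maximization under Matroid Constraint* (DMMC) models both requirements. Given $n$ points of a metric space and a matroid on them, it asks for an independent set of size $k$ that maximizes a diversity function. We study two classical functions: the weight of a minimum spanning tree (tree-DMMC) and the weight of a shortest Hamiltonian cycle (cycle-DMMC).

Ceccarello, Pietracaprina and Pucci [8] gave the first approximation schemes for these problems. They extract a coreset and examine all of its $k$-subsets. For partition and transversal matroids in doubling dimension $D$, the first phase is linear in $n$, while the second costs $(k/\varepsilon)^{O(Dk)}$. They ask for strategies that stay efficient when $D$ is large. In this paper we determine which parts of the cost of the second phase are unavoidable.

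### 1.1 Related work

Without a matroid constraint, the tree and cycle measures admit constant-factor approximations in general metrics, where ratios above $1/2$ are NP-hard [14]. That hardness result uses metrics of unbounded dimension. In fixed doubling dimension, Cevallos, Eisenbrand and Morell [9] give polynomial-time approximation schemes (PTASs) for the unconstrained sum, star and bipartition measures. They note that their key structural property fails for trees and cycles. For the sum of Euclidean distances there is a PTAS under any matroid and in any dimension [10]. To the best of our knowledge, no inapproximability result was known for tree- or cycle-DMMC in fixed dimension.

Exponential lower bounds for independence oracles go back to the work of Lovász [18] and of Jensen and Korte [15] on matroid parity. Recent bounds concern budgeted matroid problems [12] and independent sets that are also stable in a graph [13]. The classical argument hides one solution in a paving matroid. There, every set of size equal to the rank is within one exchange of a basis, so the argument gives no constant gap in solution size. Indeed, unweighted matroid parity has a PTAS [17]. Balcan and Harvey [5] construct matroids with large rank gaps, on families of sets with limited overlap.

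### 1.2 Our contribution

The following bounds hold for $(1-\varepsilon)$-approximations of both tree-DMMC and cycle-DMMC. The lower bounds require $\varepsilon$ to be below, and $k$ to be above, absolute constants. All hidden constants are absolute, and $N$ is the input size.

| Matroid | Lower bound | Upper bound |
|---|---|---|
| General, given by an oracle | $(1/\varepsilon)^{\Omega(dk)}$ queries in $\mathbb R^d$, $d\ge2$ (Theorem 2) | $n+(1/\varepsilon)^{O(Dk)}$ queries (Theorem 3) |
| Partition or transversal, explicit | APX-hard in $\mathbb R^2$; no $2^{o(k)}N^{O(1)}$ time under Gap-ETH (Theorem 1) | $C(\varepsilon,D)\,2^{O(k)}N^{O(1)}$ time (Theorem 4) |

Our main result is Theorem 2. Subsets of $\mathbb R^d$ have doubling dimension at most $3d$, so the exponent $Dk\log(1/\varepsilon)$ is tight in all three parameters for $D\ge6$. Thus, for general matroids, one can remove $k$ from the base of $(k/\varepsilon)^{O(Dk)}$, and after that only the constant in the exponent can improve. For partition and transversal matroids, $\varepsilon$ and $D$ can be removed from the base as well.

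The main lower bound has three ingredients.

1. A chain of ellipsoids with shared foci forces a constant number of points to agree on one of $(1/\varepsilon)^{\Omega(d)}$ states.
2. Small paving matroids, in the spirit of [15, 18], impose the checks of an expander code [22] on these states.
3. Words that satisfy almost all checks form small, well-separated clusters, a phenomenon also exploited in [2]. A matroid of the type in [5] can therefore forbid every cluster except a hidden one.

### 1.3 Organization of the paper

Section 2 fixes notation and basic facts. Section 3 constructs the hard instances, and Section 4 gives the matching algorithms. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Matroids

We use standard matroid terminology and assume, as in [8], that singletons are independent. In a *partition matroid*, the points are split into categories, each with a capacity that an independent set may not exceed. In a *transversal matroid*, categories may overlap, and a set is independent if its points can be matched to distinct categories containing them. Replicating each category according to its capacity turns a partition matroid into a transversal one.

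The next construction is a special case of those in [5, 6]. We include its short proof.

**Lemma 1.** *Let $1\le b<r$, and let $\mathcal A$ be a family of $r$-subsets of a set $E$, any two of which share at most $2b-r$ elements. Then the sets $I\subseteq E$ with $|I|\le r$ and $|I\cap A|\le b$ for all $A\in\mathcal A$ are the independent sets of a matroid $\mathcal M(\mathcal A,r,b)$. Moreover, any set of size at most $r$ has more than $b$ elements in at most one $A\in\mathcal A$.*

*Proof.* For distinct $A,A'\in\mathcal A$ and any $I$,
$$|I|\ge|I\cap A|+|I\cap A'|-(2b-r).$$
This gives the last claim. Now let $I,J$ be independent with $|I|<|J|$. Since $|I|<r$, the same inequality shows that at most one $A$ has $|I\cap A|=b$. If there is none, any element of $J\setminus I$ can be added to $I$. Otherwise $|J\setminus A|\ge|J|-b>|I\setminus A|$, and any element of $J\setminus(A\cup I)$ can be added. ∎

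### 2.2 Problem definition

An instance consists of a metric space $(S,\operatorname{dist})$ with $n$ points, a matroid on $S$, and an integer $k\ge3$ not exceeding its rank. A *feasible solution* is an independent $k$-set $X$. Its diversity $\operatorname{div}(X)$ is the minimum weight of a spanning tree on $X$ for tree-DMMC, and of a Hamiltonian cycle on $X$ for cycle-DMMC. We write $\mathrm{OPT}$ for the maximum diversity of a feasible solution. Every statement below applies to both problems, and $0<\varepsilon\le1/2$ throughout.

A general matroid is accessed through queries that test a set for independence. As in [8], such queries and distance evaluations take unit time.

**Fact 1.** *(a) If $S$ has diameter $\Delta_S$, then $\Delta_S/2\le\mathrm{OPT}\le k\Delta_S$. (b) Moving each of $k$ points by at most $s$ changes their diversity by at most $2sk$, even if some of them come to coincide.*

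The lower bound in (a) follows from [8, Lemma 1]. The other claims hold because a tree or cycle on $k$ points has at most $k$ edges.

### 2.3 Doubling dimension

The set $S$ has doubling dimension at most $D$ if each of its balls is covered by $2^D$ balls of half the radius. We take $D\ge1$. For $S\subset\mathbb R^d$, a volume argument shows that $5^d$ balls suffice, so the doubling dimension is at most $3d$. Iterating the definition gives the following bound.

**Fact 2.** *For $R\ge r$, a ball of radius $R$ contains at most $(4R/r)^D$ points at pairwise distances greater than $r$.*

An *$r$-net* of a set is a maximal subset of *centers* at pairwise distances greater than $r$. It can be built greedily. Assigning each point to a nearest center gives clusters of radius at most $r$.

## 3 Hard instances

Both lower bounds use the same family of point sets. We describe it first, and then equip it with each type of matroid.

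### 3.1 Point set construction

Fix integers $d,t,\lambda\ge2$ and $g\ge1$. Let
$$k=g(2t+3)+6+k',\qquad 0\le k'\le g(t+1)/3 .$$
The integer $k'$ only serves to reach every large value of $k$. Let $e_1,e_2$ be the first two unit vectors of $\mathbb R^d$.

**States.** Consider the ellipsoid
$$\mathcal E=\{u: u_1^2/101+u_2^2+\dots+u_d^2=1\}.$$
Its foci are $\pm10e_1$. The distances from any of its points to the foci add up to $2a$, where $a=\sqrt{101}$.

Fix a set $\Sigma\subset\mathcal E$ of $\lambda^{d-1}$ *states*, all within distance $0.01$ of $e_2$ and at pairwise distances at least $1/(200\lambda)$. To obtain it, take a maximal set with this separation in the ball of radius $1/200$ around the origin of the hyperplane $u_2=0$. By volume, this set has at least $\lambda^{d-1}$ points. Lift them in the direction $e_2$ onto $\mathcal E$. No distance decreases, and the lift of $y$ is within $\|y\|+\|y\|^2<0.01$ of $e_2$.

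**Anchors.** Let $P=20(t+1)$ and $W=gP+20$. On the boundary of the rectangle $[0,W]\times[0,50]$, in the plane of $e_1$ and $e_2$, place the following $k-gt$ *anchors*:

- the points $jPe_1$ and $(jP+20)e_1$, for $0\le j\le g$;
- the midpoints of the two vertical sides;
- the endpoints of $W/20+k'$ equal segments subdividing the top side. These segments have length between 15 and 20.

**Sites.** There are $g$ *sites*, each made of $t$ *slots*. For $0\le j<g$ and $1\le i\le t$, slot $i$ of site $j$ has center $m_{j,i}=(jP+20i+10)e_1$ and foci $m_{j,i}\pm10e_1$. For each state $u\in\Sigma$, the slot contains the point
$$m_{j,i}+(-1)^iu .$$
Consecutive slots of a site share a focus, and the two outermost foci of a site are anchors.

The set $S$ consists of the anchors and the points of the slots, so $n\le k\lambda^{d-1}$. A site is *good* for $X\subseteq S$ if $X$ has exactly one point in each of its slots and these points all have the same state. Let $\operatorname{bad}(X)$ be the number of sites that are not good. We have:

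**Lemma 2.** *Let $\gamma=10^{-11}$. There is a value $\Lambda\le25k$ such that every $k$-set $X\subseteq S$ containing all anchors satisfies*
$$\operatorname{div}(X)\le\Lambda-\gamma\operatorname{bad}(X)/\lambda^2,$$
*with equality if $\operatorname{bad}(X)=0$.*

*Proof.* Let $\Lambda_0=2W+100+gt(2a-20)$. Set $\Lambda=\Lambda_0$ for cycle-DMMC and $\Lambda=\Lambda_0-25$ for tree-DMMC.

Choose a representative point of $X$ in each slot that $X$ meets. If $z$ slots are empty, then exactly $z$ points of $X$ are neither anchors nor representatives. Follow the boundary of the rectangle, but in each nonempty slot go from one focus to the other through the representative. This closed curve has length
$$\Lambda_0-z(2a-20)\le\Lambda_0-0.09z.$$
Visit each remaining point by a round trip from the representative of its slot, at cost at most $0.04$. The curve now visits all of $X$ and has length at most $\Lambda_0-0.05z$. At most $2z$ sites have a slot with no point or with several points, so this loss accounts for all such sites.

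Every other bad site has consecutive slots $i,i+1$ whose points have distinct states $u,u'$. If $G$ is their common focus, these points are $G-v$ and $G+v'$, where
$$v=10e_1-(-1)^iu,\qquad v'=10e_1-(-1)^iu'.$$
We shortcut the curve at $G$, and bound the saving from below.

Both vectors have norm in $[8,12]$. Squaring $\|v-20e_1\|=2a-\|v\|$ gives $a\|v\|-10v_1=1$. With $\hat v=v/\|v\|$, this reads $1/\|v\|=a-10\hat v_1$, and the same holds for $v'$. Let $\theta=\|\hat v-\hat v'\|$. Then $\big|\|v\|-\|v'\|\big|\le144\cdot10\,\theta$, so
$$\frac1{200\lambda}\le\|v-v'\|\le1440\,\theta+12\,\theta .$$
The shortcut therefore saves
$$\|v\|+\|v'\|-\|v+v'\|=\frac{\|v\|\,\|v'\|\,\theta^2}{\|v\|+\|v'\|+\|v+v'\|}\ge\theta^2\ge\frac{\gamma}{\lambda^2}.$$
This proves the inequality for cycles. Removing a vertical segment of length 25 leaves a path through all of $X$, which proves it for trees.

Now let $\operatorname{bad}(X)=0$. Then $v=v'$ at each shared focus, so the curve is a polygon with vertex set $X$ and length $\Lambda_0$. Each slot point is within $1.01$ of its slot center. Hence every side of the polygon has length at most 25, and the vertical ones have length exactly 25. In particular, $\Lambda\le25k$.

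Among anchors and slot centers, any two that are not consecutive along the rectangle are more than 29 apart. So nonadjacent vertices of the polygon are more than 26 apart. The $k$ sides are thus the $k$ shortest pairs in $X$. It follows that the polygon is an optimal tour, and that deleting a longest side gives a minimum spanning tree. ∎

### 3.2 Partition matroid

By the PCP theorem [4] and the linear-size reduction of [20], there are constants $B$ and $\eta>0$ for which the following problem is NP-hard. The input is a formula with $m$ clauses of three literals, in which each variable occurs at most $B$ times. One must distinguish satisfiable formulas from those in which every assignment falsifies more than $\eta m$ clauses. The Gap Exponential Time Hypothesis (Gap-ETH) [11, 19] implies that, for suitable constants, this problem has no $2^{o(m)}$-time algorithm.

**Theorem 1.** *There is a constant $\varepsilon_1>0$ for which it is NP-hard to $(1-\varepsilon_1)$-approximate tree- or cycle-DMMC in the Euclidean plane, under a partition matroid with capacities at most 2. Under Gap-ETH, for some constant $\varepsilon_1>0$, no deterministic algorithm achieves this ratio in time $2^{o(k)}n^{O(1)}$.*

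*Proof.* Call two occurrences of opposite literals a *conflict*. Create one site for each occurrence and one for each conflict. Use $d=\lambda=2$, $t=B+1$ and $k'=0$, so that $k=\Theta(m)$ and $n\le2k$. Name the two states 0 and 1. They can be chosen rational, because rational points are dense on the ellipse.

Each clause defines a triple of sites, namely its three occurrences. Each conflict also defines a triple, made of its own site and its two occurrences. For every triple, reserve a separate slot in each of its three sites. The state-1 points of these slots form a category of capacity 1, and their state-0 points form a category of capacity 2. Each unreserved slot and each anchor forms a category of capacity 1. The capacities add up to $k$, so a feasible solution fills every category. In particular, it contains all anchors.

Suppose that the formula is satisfiable. Give state 1 to one true occurrence in each clause, and state 0 to the other occurrences. Give state 1 to a conflict site exactly when both of its occurrences have state 0. This is a feasible solution with no bad site, so $\mathrm{OPT}=\Lambda$. By Lemma 2, every $(1-\varepsilon_1)$-approximate solution $X$ then has
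$$\operatorname{bad}(X)\le100\,\varepsilon_1k/\gamma\le\eta m,$$
provided that $\varepsilon_1$ is small enough.

Conversely, let $X$ be any feasible solution. All but at most $\operatorname{bad}(X)$ clauses have their state-1 point in a good site. No two good sites in state 1 are in conflict, so these clauses can be satisfied together. Hence testing whether the output has $\operatorname{bad}(X)\le\eta m$ solves the gap problem. ∎

These matroids are also transversal matroids with at most two categories per point. The theorem thus covers both of the special classes considered in [8].

### 3.3 General matroids

We now use many states per site. We need a standard expander [22].

**Fact 3.** *Let $\delta=10^{-6}$. For every large enough $g$, there is a bipartite graph between $g$ variables of degree 8 and at most $g/2$ checks with the following property. For every set $U$ of at most $\delta g$ variables, at least $4|U|$ checks have exactly one neighbor in $U$.*

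*Proof.* Let each variable choose 8 distinct random checks out of $\lfloor g/2\rfloor$. Expose the edges of a set of $s\le\delta g$ variables one at a time. Each edge reaches an already seen check with probability at most $24s/g$. So the probability that some $s$-set has fewer than $6s$ neighbors is at most
$$(eg/s)^s\,2^{8s}\,(24s/g)^{2s}\le0.41^s.$$
These bounds add up to less than 1. Finally, if $8s$ edges reach at least $6s$ checks, then at least $4s$ checks are reached exactly once. ∎

Discard the isolated checks. Given a large $k$, set $t=17$ and $g=\lfloor(k-6)/37\rfloor$. Then $k'\le36$ is in the allowed range, and $k\le38g$. Identify the variables with the sites, and identify $\Sigma$ with $\mathbb Z_L$, where $L=\lambda^{d-1}$.

A word $x\in\mathbb Z_L^g$ *satisfies* a check if its entries on the neighbors of the check add up to zero. The *codewords*, which satisfy all checks, form a group $\mathcal C$ of size at least $L^{g/2}$. Let $q=\lfloor\delta g/12\rfloor\ge1$. A *near-codeword* is a word that violates at most $8q$ checks.

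**Lemma 3.** *There is a set of words $\mathcal F\supseteq\mathcal C$, at pairwise Hamming distances greater than $\delta g$, such that every near-codeword is within distance $4q$ of a word of $\mathcal F$.*

*Proof.* Suppose that two words differ exactly on a set $U$ with $|U|\le\delta g$. A check with exactly one neighbor in $U$ is violated by at least one of them. By Fact 3, we get $U=\emptyset$ for two codewords, and $4|U|\le16q$ for two near-codewords.

We can therefore extend $\mathcal C$ to a maximal set $\mathcal F$ of near-codewords at pairwise distances greater than $\delta g$. By maximality, every near-codeword is within distance $\delta g$ of a word of $\mathcal F$, and hence within distance $4q$. ∎

In each site, reserve two slots for each of its 8 checks, and call the last slot its *reporter*. Let $\mathcal M_*$ be the direct sum of the following matroids.

1. **Anchors.** All sets of anchors are independent.

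2. **Checks.** For a check with $h$ neighbors, the ground set consists of the points in its $2h$ slots. An assignment of states to the $h$ neighbors selects one point in each of these slots. Let $\mathcal A$ be the family of $2h$-sets selected by the assignments that violate the check. Distinct assignments share at most $2h-2$ points, so Lemma 1 yields the matroid $\mathcal M(\mathcal A,2h,2h-1)$.

3. **Reporters.** A word $y$ selects a set $A_y$ of $g$ reporter points. Let $b=g-5q-1$. For distinct $y,y'\in\mathcal F$, we have
$$|A_y\cap A_{y'}|\le g-12q\le2b-g.$$
So Lemma 1 yields the matroid $\mathcal M(\{A_y:y\in\mathcal F\},g,b)$ on the reporter points.

For $c\in\mathcal C$, define $\mathcal M_c$ in the same way, with $\mathcal F\setminus\{c\}$ in place of $\mathcal F$. Every set independent in $\mathcal M_*$ is independent in $\mathcal M_c$.

Say that a set *exposes* $c$ if it is independent in $\mathcal M_c$ and dependent in $\mathcal M_*$. Such a set has at most $g$ reporter points, and more than $b$ of them lie in $A_c$. By Lemma 1, every set exposes at most one codeword.

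**Lemma 4.** *Under $\mathcal M_c$ we have $\mathrm{OPT}=\Lambda$, and every feasible solution $X$ with $\operatorname{bad}(X)\le q$ exposes $c$.*

*Proof.* An independent set has at most $gt$ slot points. So feasible solutions contain all anchors, and Lemma 2 applies to them.

Give every site the state prescribed by $c$. The resulting set is independent in each check matroid. It is also independent in the reporter matroid, since $|A_c\cap A_y|\le2b-g\le b$ for $y\in\mathcal F\setminus\{c\}$. Hence $\mathrm{OPT}=\Lambda$.

Now let $X$ be feasible with $\operatorname{bad}(X)\le q$. Define a word $x$ by reading the state of each good site and writing 0 elsewhere. If all neighbors of a check are good, then $x$ satisfies it, since otherwise $X$ would contain a dependent set of that check's matroid. Thus $x$ violates at most $8q$ checks.

By Lemma 3, $x$ is within distance $4q$ of some $y\in\mathcal F$. Then $|X\cap A_y|\ge g-4q-q>b$, so $X$ is dependent in $\mathcal M_*$. ∎

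**Theorem 2.** *There are absolute constants $\varepsilon_0>0$ and $k_0$ with the following property. For all $d\ge2$, $\varepsilon\le\varepsilon_0$ and $k\ge k_0$, set $\lambda=\lceil\varepsilon^{-1/3}\rceil$. There is a set $S\subset\mathbb R^d$ of at most $k\lambda^{d-1}$ points such that any randomized algorithm that, for every matroid of rank $k$ on $S$, returns a $(1-\varepsilon)$-approximate solution with probability at least $1/2$ makes, in the worst case, at least*
$$\tfrac12\lambda^{(d-1)k/76}-1=(1/\varepsilon)^{\Omega(dk)}$$
*independence queries.*

*Proof.* Use the point set and the matroids above. By Lemmas 2 and 4, a $(1-\varepsilon)$-approximate solution $X$ under $\mathcal M_c$ satisfies
$$\operatorname{bad}(X)\le25k\varepsilon\lambda^2/\gamma\le3800\,g\,\varepsilon^{1/3}/\gamma .$$
For a small enough absolute $\varepsilon_0$, this is at most $\delta g/24\le q$. So $X$ exposes $c$.

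Suppose that the algorithm makes at most $Q$ queries, and fix its random bits. Run it with the answers of $\mathcal M_*$, stopping it if it exceeds $Q$ queries. Its queries and its output, if any, expose at most $Q+1$ codewords in total. For every other $c$, the run under $\mathcal M_c$ is identical and does not output a set exposing $c$, so it fails.

Averaging over the random bits and a uniform $c\in\mathcal C$ gives $(Q+1)/|\mathcal C|\ge1/2$. The theorem follows from $|\mathcal C|\ge\lambda^{(d-1)g/2}$ and $g\ge k/38$. ∎

The bound is also at least $\frac12(n/k)^{k/76}-1$. Fixing $\varepsilon=\varepsilon_0$ and letting $d$ grow, we see that $f(k)\,n^{o(k)}$ queries do not suffice in Euclidean spaces of unbounded dimension, for any function $f$. For these two measures and general matroids, this rules out approximation schemes that remain efficient for large $D$.

## 4 DMMC algorithms

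Both algorithms use a value $\Gamma$ with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. By Fact 1, it suffices to try $O(\log k)$ values. The algorithms generate feasible candidates, evaluate each in time $2^kk^{O(1)}$ by standard methods, and return the best one. Wrong guesses therefore do no harm.

The first saving over exhaustive search comes from the fact that an optimal solution can be traversed by a path of length at most $2\Gamma$. There are few such paths.

**Lemma 5.** *Let $Z\subseteq S$ have pairwise distances greater than $r$, and let $\ell,m\ge1$ be integers. At most $|Z|(8\ell)^{(D+1)m}$ sequences $z_1,\dots,z_m$ in $Z$, with repetitions allowed, have total length $\sum_{i<m}\operatorname{dist}(z_i,z_{i+1})\le\ell mr$. They can be listed in polynomial time per sequence.*

*Proof.* Let $a_i=\lfloor\operatorname{dist}(z_i,z_{i+1})/r\rfloor+1$ for $i<m$, and let $a_m=1$. These positive integers add up to at most $2\ell m$, which leaves at most $\binom{2\ell m}{m}\le(2e\ell)^m$ possibilities for them.

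Given these integers and $z_1$, Fact 2 and the AM–GM inequality bound the number of sequences by $\prod_i(4a_i)^D\le(8\ell)^{Dm}$. Depth-first search lists the sequences, since any prefix within the length bound can be completed by repeating its last element. ∎

### 4.1 General matroids

We first apply the clustering approach of [8]. To bound the coreset size for every matroid, we keep one maximal independent set per cluster, as is done for matroid center in [16, 21]. We then search over short sequences of clusters.

**Theorem 3.** *For any matroid, a $(1-\varepsilon)$-approximate solution can be computed deterministically with $n+(1/\varepsilon)^{O(Dk)}$ independence queries, in time $n(k/\varepsilon)^{O(D)}+(1/\varepsilon)^{O(Dk)}$. The algorithm does not need to know $D$.*

*Proof.* Truncate the matroid to rank $k$. Let $\Delta_1\le2\,\mathrm{OPT}$ be the largest distance from an arbitrary point of $S$. Compute a net of radius $\varepsilon\Delta_1/(16k)$, which has at most $(64k/\varepsilon)^D$ clusters. With $n$ queries in total, greedily select a maximal independent set $T_i$ in each cluster. Let $T=\bigcup_iT_i$.

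Suppose that a basis $X$ contains a point $x\notin T$ of cluster $i$. The set $T_i$ spans $x$ and $X\setminus\{x\}$ does not, so some point of $T_i$ can replace $x$. Repeating this exchange moves every point by at most $\varepsilon\Delta_1/(8k)$. By Fact 1, $T$ contains a solution of diversity at least $(1-\varepsilon/2)\mathrm{OPT}$.

From now on, $\mathrm{OPT}$ and $\Gamma$ refer to $T$. Take an $r$-net of $T$ with $r=\varepsilon\Gamma/(16k)$. Order an optimal solution along a path of length at most $2\Gamma$. The corresponding sequence of $k$ centers has length at most
$$2\Gamma+2rk=(32/\varepsilon+2)kr.$$
By Lemma 5, we can list all $|T|(1/\varepsilon)^{O(Dk)}$ such sequences.

For each sequence, use matroid intersection to look for an independent $k$-set that has, in every cluster, as many points as its center has occurrences in the sequence. For the sequence of the optimal solution, the search succeeds. By Fact 1, the set found loses at most $4rk\le\varepsilon\,\mathrm{OPT}/2$. The bounds follow because $|T|^{O(1)}\le(1/\varepsilon)^{O(Dk)}$. ∎

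### 4.2 Partition and transversal matroids

For these matroids we guess only a coarse description of the solution, of $O(k)$ bits apart from a starting point and a term depending on $\varepsilon$ and $D$. We then realize the description by color coding [1]. The description adapts the patching and connectivity tables used in approximation schemes for the TSP [3, 23].

Let $1\le m\le k$ be an integer, to be fixed at the end. The notation $O_*(\cdot)$ hides computable factors that depend only on $\varepsilon$ and $D$, and never on $m$.

**Locations.** Take an $r$-net of $S$ with $r=\varepsilon\Gamma/(16k)$, and call its centers *locations*. Let $Y(X)$ be the set of locations whose clusters meet $X$. A *network* on a set $Y$ is a connected multigraph with vertex set $Y$. For cycle-DMMC, we also require all degrees to be even. Let $\operatorname{val}(Y)$ be the minimum weight of a network on $Y$. Coincident points cost nothing and Euler tours can be shortcut, so Fact 1 gives, for every $k$-set $X$,
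$$|\operatorname{div}(X)-\operatorname{val}(Y(X))|\le2rk\le\varepsilon\,\mathrm{OPT}/4. \tag{1}$$
Let $Y^*$ be the set of locations of an optimal solution.

**Cells.** Let $R=\Gamma/m$. The clusters of an $R$-net of the locations are called *cells*. A cell is *active* if it meets $Y^*$. For an active cell $c$, let $\mu_c=\lceil\operatorname{mst}(Y^*\cap c)/R\rceil$, where $\operatorname{mst}$ denotes minimum spanning tree weight.

The set $Y^*$ has a tour of length less than $3mR$. Cut it into at most $3m$ runs of consecutive locations, each of length at most $R$. By Fact 2, a run meets at most $8^D$ cells. Within a cell, the locations of one run can be connected at cost $R$, and joined to those of another run at cost $2R$. Hence there are at most $3\cdot8^Dm$ active cells, and
$$\sum_{c\text{ active}}(\mu_c+1)\le15\cdot8^Dm. \tag{2}$$

**Blocks.** Two active cells are *near* if their centers are within distance $\ell R$, where $\ell=2+32/\varepsilon$. A cell is near at most $\nu=(4\ell)^D$ others. We will group the active cells into *blocks*. A *boundary cell* is one that is near a cell of another block.

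**Lemma 6.** *For every $\beta>0$ there is $H=H(\beta,\varepsilon,D)$ with the following property. Each active cell can be assigned a leader, among the active centers within distance $HR$ of its own, so that the blocks of cells with a common leader satisfy*
$$\sum_{c\text{ boundary}}(\mu_c+1)\le\beta m.$$

*Proof.* We use the random partition of [7], with $H\ge\ell$. Choose a uniform radius in $[HR/2,HR]$ and a uniform order of the active centers. The leader of a cell is the first center within that radius of its own.

Fix two near cells. At most $(8H)^D$ centers can lead either of them. Sort these centers by their distance to the closer of the two cell centers. The $j$-th one is the first to reach either cell, and reaches only one, only if it precedes the $j-1$ closer centers and the radius falls in an interval of length at most $\ell R$. So the two cells are separated with probability at most
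$$\frac{2\ell}{H}\sum_{j\le(8H)^D}\frac1j\le\frac{2\ell}{H}\bigl(1+D\ln(8H)\bigr).$$
For large $H$, this is at most $\beta/(15\cdot8^D\nu)$. By a union bound and (2), the expectation of the sum in the lemma is at most $\beta m$. ∎

Fix $\beta$, depending only on $\varepsilon$ and $D$, so that
$$\bigl(3+2\nu(\ell+2)+3\cdot8^D\bigr)\beta\le\varepsilon/8, \tag{3}$$
and fix the blocks given by Lemma 6. Each block has $O_*(1)$ cells.

**Signatures.** Let $Y$ be a set of locations that meets exactly the active cells. Its *terminal* in a cell $c$ is the first element of $Y\cap c$ in a fixed order. Let $Y_B$ be the part of $Y$ in a block $B$.

A multigraph on $Y_B$ is *rooted* if each of its components contains a terminal. For cycle-DMMC, we also require all nonterminals to have even degree. The *pattern* of a rooted multigraph is the partition of the cells of $B$ according to the components of their terminals. For cycle-DMMC, the pattern also records the parities of the terminals' degrees, so each class has an even number of odd terminals.

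Let $\operatorname{cost}(Y_B,\pi)$ be the minimum weight of a rooted multigraph with pattern $\pi$. Every pattern can be realized as follows. Double a minimum spanning tree inside each cell. Then add a tree on the terminals of each class, taking each edge once or twice as the parities require. Therefore
$$\operatorname{cost}(Y^*_B,\pi)\le2R\sum_{c\in B}\mu_c+O_*(R). \tag{4}$$
The *signature* of $Y$ is the list of the integers $\lceil\operatorname{mst}(Y\cap c)/R\rceil$ and $\lceil\operatorname{cost}(Y_B,\pi)/(\beta R)\rceil$, over all active cells $c$, blocks $B$ and patterns $\pi$.

**Lemma 7.** *If $Y$ has the same signature as $Y^*$, then*
$$\operatorname{val}(Y^*)\le(1+\varepsilon/4)\operatorname{val}(Y)+\varepsilon\,\mathrm{OPT}/4.$$

*Proof.* We transform an optimal network on $Y$ into a network on $Y^*$. The first two steps make every edge between blocks join two terminals. Each such new edge is charged the distance between the corresponding terminals of $Y^*$.

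First, consider an edge between blocks whose cells are not near. Its length exceeds $(\ell-2)R=32R/\varepsilon$. Reroute it through the terminals of its two cells. This preserves connectivity and parities. It adds at most $8R$, which is at most an $\varepsilon/4$ fraction of the length of the edge.

Second, add two copies of a minimum spanning tree of $Y\cap c$ for each boundary cell $c$. Whenever two near cells of different blocks are joined by $j\ge1$ edges, replace these by one edge between their terminals if $j$ is odd, and by two if $j$ is even. The multigraph stays connected. In each boundary cell, an even number of vertices have changed parity. Restore their parities by adding a suitable subset of the edges of the cell's tree. This step costs at most
$$\sum_{c\text{ boundary}}\bigl(3\mu_cR+2\nu(\ell+2)R\bigr)\le\bigl(3+2\nu(\ell+2)\bigr)\beta\Gamma .$$

Third, the part of the network inside each block $B$ is now rooted. Replace it by a cheapest rooted multigraph on $Y^*_B$ with the same pattern, and attach the edges between blocks to the terminals of $Y^*$. Equal patterns preserve connectivity and parities, so the result is a network on $Y^*$. Since the signatures agree, this step costs at most $\beta R$ per block, and at most $3\cdot8^D\beta\Gamma$ in total.

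By (3), the last two steps together cost at most $\varepsilon\Gamma/8\le\varepsilon\,\mathrm{OPT}/4$. ∎

**Theorem 4.** *Suppose that a partition or transversal matroid is given by its categories, and that an upper bound $D$ on the doubling dimension is known. Then a $(1-\varepsilon)$-approximate solution can be computed deterministically in time $C(\varepsilon,D)\,2^{O(k)}N^{O(1)}$, for some function $C$. Here $N$ is the input size, and the constants in the exponents are absolute.*

*Proof.* We enumerate the active cells, the blocks, and the signature of $Y^*$.

- Let $m'=3\cdot 8^{\lceil D\rceil}m$. In tour order, and padded with repetitions, the active centers form a sequence of $m'$ elements of total length at most $3m'R$. Lemma 5 gives $n\,2^{O_*(m)}$ possibilities.
- Each active cell has $O_*(1)$ possible leaders, which gives $2^{O_*(m)}$ choices of blocks.
- By (2) and (4), the signature consists of $O_*(m)$ nonnegative integers with sum $O_*(m)$. This gives $2^{O_*(m)}$ possibilities.

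There are thus at most $n\,2^{Fm}$ guesses, for some $F=F(\varepsilon,D)\ge1$ independent of $m$. We now set $m=\lceil k/F\rceil$, which leaves at most $n\,2^{k+F}$ guesses. Moreover, $R/r\le16F/\varepsilon$. By Fact 2, the number of locations in a block is therefore bounded in terms of $\varepsilon$ and $D$.

For each guess, we look for a feasible $X$ such that $Y(X)$ meets exactly the guessed cells and has the guessed signature. This is a separate condition on each block. We list the admissible sets $Y_B$ for every block by brute force, noting that optimal multigraphs need no edge more than twice.

View the matroid as transversal, and build a nondeterministic automaton that processes the blocks in order. In each block it chooses an admissible $Y_B$. Then, for each location of $Y_B$, it reads one or more pairs $(x,A)$, where $x$ is a point in the cluster of that location and $A$ is a category of $x$. The desired sets $X$ correspond to the accepted words of $k$ pairs whose $k$ points and $k$ categories are all distinct.

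By [1], one can construct $2^{O(k)}\log N$ colorings of the points and categories with $2k$ colors, such that every set of $2k$ objects is colored injectively by one of them. For each coloring, run a dynamic program over the state of the automaton and the set of colors used. This finds such a word, if one exists, within the claimed time.

For the correct guess, an optimal solution provides an accepted word, so some $X$ is found. By (1) and Lemma 7,
$$\operatorname{div}(X)\ge\left(\frac{1-\varepsilon/2}{1+\varepsilon/4}-\frac\varepsilon4\right)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.\qquad∎$$

## 5 Conclusions

For tree- and cycle-DMMC with an independence oracle, extracting a near-optimal solution from a coreset takes $(1/\varepsilon)^{\Theta(Dk)}$ queries, for $D\ge6$, small $\varepsilon$ and large $k$. For explicit partition and transversal matroids, with fixed small $\varepsilon$ and fixed $D\ge6$, time $2^{O(k)}N^{O(1)}$ suffices, and Gap-ETH rules out $2^{o(k)}N^{O(1)}$.

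We have not optimized constants: $\varepsilon_0$ and $\varepsilon_1$ are tiny, while $k_0$ and $C(\varepsilon,D)$ are large. The best ratio achievable in polynomial time in the plane remains open, as does the exact constant in the exponent of the query complexity. It would also be useful to know how small the factor $C(\varepsilon,D)$ can be made.
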